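# EXTENSION OF NONQUADRATIC KERNELS WITH WEAKLY CONTINUOUS GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed proximal point algorithm of M. Brohe and P. Tossings uses a strongly convex kernel, defined on an open convex subset $S$ of a real Hilbert space $H$, whose gradient is Lipschitz and weakly (sequentially) continuous. We ask whether such a kernel is always the restriction of a kernel on $H$ with these three properties, possibly with other constants.

The answer is yes when $H$ is separable or $S$ is bounded. Every nonseparable Hilbert space contains a counterexample.

The positive answer rests on a Whitney-type theorem in separable Hilbert spaces. A 1-jet on a weakly compact set has an extension with prescribed curvature bounds and weakly continuous gradient if and only if its gradient part is weakly continuous and the slack in the classical two-point interpolation inequality is nonnegative and weakly lower semicontinuous. On unbounded weakly sequentially closed sets, the same holds up to an arbitrarily small loss in the bounds, which cannot always be avoided.

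*2020 Mathematics Subject Classification:* 47H05, 46C05, 54C20, 52A41.

*Key words:* Proximal point algorithm, Bregman functions, weakly continuous gradient, Whitney extension.

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. *Weak continuity and weak semicontinuity are always understood sequentially.*

The proximal point algorithm of R. T. Rockafellar [14] looks for a zero of a maximal monotone operator $T$ by iterating its resolvents. M. Brohe and P. Tossings [4] studied an inexact and perturbed version,
$$x_n=J^{h,T^n}_{\lambda_n}x_{n-1}+e_n,\qquad J^{h,T}_\lambda=(\nabla h+\lambda T)^{-1}\nabla h .$$
They require $h$ to be strongly convex on a nonempty open convex set $S$, with a gradient that is Lipschitz and weakly continuous. We call such a function a *kernel on $S$*.

Weak continuity is what gives the iterates a single weak cluster point in [4, Theorem 16]. Hypotheses of this kind remain in use, for instance in M. N. Bùi and P. L. Combettes [5]. D. Reem, S. Reich and A. De Pierro [13] give sufficient conditions for them.

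Allowing $S\neq H$ has a price in [4]: the iterates must stay in $S$, and the domains of the operators must be restricted. This suggests the question

(Q) *Is every kernel on $S$ the restriction of a kernel on $H$?*

Without weak continuity, the tools to answer it are available. J. C. Wells [17] and E. Le Gruyer [11] characterized the 1-jets that extend to $H$ with a prescribed Lipschitz constant for the gradient. The convex and strongly convex versions are due to D. Azagra and C. Mudarra [2] and, for finite sets, to A. Taylor, J. Hendrickx and F. Glineur [15]. Explicit formulas appear in [1] and [6], and T. Deck and C. Mudarra [7] also control the Lipschitz constant of the function. Y. Drori [8] showed that the constants of a function on an open convex set cannot always be kept.

These results do not provide a weakly continuous gradient. Take $h=\frac12\|\cdot\|^2$ on the unit ball $B$. With Lipschitz constant $2$, the formula of [1, Theorem 2.4] gives
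$$\tfrac12\|x\|^2+\tfrac12\operatorname{dist}(x,B)^2 .$$
Its gradient involves the projection onto $\overline B$, which is not weakly continuous in infinite dimension. The usual radial cut-off functions have the same defect.

In this paper we answer (Q). Section 2 recalls the two-point interpolation inequality and proves an approximate interpolation lemma. Section 3 contains the extension theorem for jets on weakly sequentially closed subsets of a separable space (Theorem 5). Section 4 shows that the answer to (Q) is yes if $H$ is separable or $S$ is bounded (Theorem 12), and no for some $S$ in each nonseparable space (Theorem 13). It ends with the consequences for the algorithm. The two longest proofs are in the appendix.

We know of no earlier $C^{1,1}$ extension theorem that preserves weak continuity of the gradient. Several ingredients are borrowed. Lemma 4 adapts the convex envelope argument of D. Azagra, E. Le Gruyer and C. Mudarra [1]. Splitting a functional along a weakly convergent sequence is in the spirit of H. Brezis and E. Lieb [3]. Cutting a vector where one of many blocks is small comes from the blocking technique of W. B. Johnson and M. Zippin [10].

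## 2. Kernels, jets and interpolation defect

**2.1. Classes of functions.** Let $S$ be a nonempty open convex subset of a Hilbert space, and let $\alpha<M$ be real numbers. We denote by $\mathcal K(S;\alpha,M)$ the set of Gateaux differentiable functions $h$ on $S$ such that
$$h-\tfrac\alpha2\|\cdot\|^2\quad\text{and}\quad\tfrac M2\|\cdot\|^2-h\quad\text{are convex.}$$
Membership is a local property. We write $\mathcal K_w(S;\alpha,M)$ for the members with weakly continuous gradient, and $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

We use the Baillon–Haddad theorem on open convex sets [12, 16]. For a differentiable convex function $\varphi$ on $S$ and $L>0$, the following are equivalent: $\nabla\varphi$ is $2L$-Lipschitz; $L\|\cdot\|^2-\varphi$ is convex; $\nabla\varphi-LI$ is $L$-Lipschitz.

Hence the kernels on $S$ are the members of the classes $\mathcal K_w(S;\alpha,M)$ with $\alpha>0$. Also, $\mathcal K(H;-L,L)$ consists of the functions with $L$-Lipschitz gradient, which we call *$L$-smooth*.

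**Proposition 1.** *If $h\in\mathcal K_w(S;\alpha,M)$, then $h$ and $\nabla h$ extend continuously to $\overline S$, and $\nabla h$ is weakly continuous on $\overline S$.*

*Proof.* The first assertion holds because $\nabla h$ is Lipschitz. Let $x_n\rightharpoonup x$ in $\overline S$ and fix $z\in S$. For $0<t<1$, the points $(1-t)x_n+tz$ and their weak limit lie in $S$. Replacing $x_n$ and $x$ by these points changes the gradients by $O(t)$, uniformly in $n$. Let $t\to0$. □

**2.2. Interpolation defect.** A *jet* on $E\subset H$ is a pair $(f,G)$ with $f:E\to\mathbb R$ and $G:E\to H$. A differentiable function $F$ on $H$ *extends* the jet if $F=f$ and $\nabla F=G$ on $E$.

**Definition 2.** *The* defect *of the jet, with parameters $\alpha<M$, is the function on $E\times E$ given by*
$$W^{\alpha,M}(x,y)=f(x)-f(y)-\langle G(y),x-y\rangle-\frac\alpha2\|x-y\|^2-\frac{\|G(x)-G(y)-\alpha(x-y)\|^2}{2(M-\alpha)} .$$

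The classical theorems quoted above say that the jet has an extension in $\mathcal K(H;\alpha,M)$ if and only if $W^{\alpha,M}\ge0$.

Subtracting $\frac c2\|\cdot\|^2$ from the jet, and $c$ from both parameters, changes neither the defect nor the weak continuity of $G$. So we may take $(\alpha,M)=(-L,L)$ when convenient.

For triples $j=(x,a,g)$ and $j'=(x',a',g')$ in $H\times\mathbb R\times H$, set
$$W_L(j,j')=a-a'-\frac12\langle g+g',x-x'\rangle+\frac L4\|x-x'\|^2-\frac1{4L}\|g-g'\|^2. \tag{1}$$
Write $j(x)=(x,f(x),G(x))$ and, for a differentiable function $F$, $j_F(x)=(x,F(x),\nabla F(x))$. Then $W^{-L,L}(x,y)=W_L(j(x),j(y))$. Finally, put
$$U_j(p)=a+\langle g,p-x\rangle+\tfrac L2\|p-x\|^2,\qquad V_j(p)=a+\langle g,p-x\rangle-\tfrac L2\|p-x\|^2 .$$

**Lemma 3.**

(i) *$W_L(j,j')=\min_p\,[U_j(p)-V_{j'}(p)]$, and the minimum is attained at $p=\frac{x+x'}2-\frac{g-g'}{2L}$.*

(ii) *If $L'\ge L$, then $W_{L'}(j,j')\ge W_L(j,j')+\frac{L'-L}4\|x-x'\|^2$.*

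(iii) *Let $F$ be $L$-smooth and $|a-F(x)|+\|g-\nabla F(x)\|\le\delta$. Then, for all $y\in H$, both $W_L(j,j_F(y))$ and $W_L(j_F(y),j)$ are at least*
$$-\delta(1+\|x-y\|)-\frac{\delta^2}{4L}.$$

*Proof.* Items (i) and (ii) are direct computations. For $\delta=0$, item (iii) follows from (i) and $V_{j_F(y)}\le F\le U_{j_F(x)}$. In general, replacing $j_F(x)$ by $j$ changes (1) by at most
$$\delta+\tfrac\delta2\|x-y\|+\tfrac1{4L}\big(2L\delta\|x-y\|+\delta^2\big).\qquad\square$$

**Lemma 4.** *Let $j_i=(x_i,a_i,g_i)$ be a nonempty family of triples and let $\eta_i\ge0$. Suppose that $W_L(j_i,j_k)\ge-\eta_i-\eta_k$ for all $i,k$. Then there is an $L$-smooth function $F$ such that*
$$|F(x_i)-a_i|\le\eta_i,\qquad\|\nabla F(x_i)-g_i\|^2\le8L\eta_i,\qquad\forall\,i .$$

*Proof.* Put $q=\frac L2\|\cdot\|^2$ and
$$u=q+\inf_i\,(U_{j_i}+\eta_i),\qquad v=q+\sup_i\,(V_{j_i}-\eta_i).$$
By Lemma 3 (i), $v\le u$, so both functions are finite. The function $v$ is convex and lower semicontinuous. Since $u-2q$ is concave,
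$$u(p+z)+u(p-z)-2u(p)\le2L\|z\|^2 .$$
By [1, Theorem 2.3], a function that satisfies this inequality and has a lower semicontinuous convex minorant has a convex envelope $\varphi$ with $2L$-Lipschitz gradient.

Thus $F=\varphi-q$ is $L$-smooth, and $V_{j_i}-\eta_i\le F\le U_{j_i}+\eta_i$. Evaluating at $x_i$ gives the first estimate. Evaluating at $x_i+z$ then gives
$$\langle\nabla F(x_i)-g_i,z\rangle\le2\eta_i+L\|z\|^2,\qquad\forall\,z\in H,$$
which implies the second. □

## 3. Extension of jets with weakly continuous gradient

**Theorem 5.** *Let $H$ be separable, let $(f,G)$ be a jet on a nonempty weakly sequentially closed set $E\subset H$, and let $\alpha<M$. The following assertions are equivalent:*

(a) *$G$ is weakly continuous on $E$, and $W^{\alpha,M}$ is nonnegative and weakly lower semicontinuous on $E\times E$;*

(b) *for every $\varepsilon>0$, the jet has an extension in $\mathcal K_w(H;\alpha-\varepsilon,M+\varepsilon)$.*

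*If $E$ is bounded, they are also equivalent to*

(c) *the jet has an extension in $\mathcal K_w(H;\alpha,M)$.*

*Proof.* Take $(\alpha,M)=(-L,L)$. Clearly (c) implies (b). We prove here that (b) implies (a).

Let $\varphi$ be convex on $H$, with Lipschitz and weakly continuous gradient. We claim that $D_\varphi$ is weakly lower semicontinuous. Let $p_n\rightharpoonup p$, $x_n\rightharpoonup x$ and $d=p-x$. Then
$$D_\varphi(p_n,x_n)=D_\varphi(p_n-d,x_n)+\int_0^1\langle\nabla\varphi(p_n-sd)-\nabla\varphi(x_n),d\rangle\,ds .$$
The first term is nonnegative and the integral tends to $D_\varphi(p,x)$. This proves the claim.

Now let $F$ be a $K$-smooth extension with weakly continuous gradient, and let $q=\frac K2\|\cdot\|^2$. By Lemma 3 (i),
$$W_K(j(x),j(y))=D_{q-F}(p,x)+D_{q+F}(p,y),\qquad p=\frac{x+y}2-\frac{G(x)-G(y)}{2K}.$$
The point $p$ depends weakly continuously on $(x,y)$. So $W^{-K,K}$ is nonnegative and weakly lower semicontinuous. As $K\downarrow L$, it converges to $W^{-L,L}$ uniformly on bounded subsets of $E\times E$. This gives (a).

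The converse is proved in the appendix, along the following lines. Start from an arbitrary extension $F$. Condition (a) allows us to approximate the jet by a function
$$F(\text{first coordinates})+\varphi(\text{remote coordinates}),$$
with an error governed by the coordinates in between. Averaging over many disjoint gaps makes this error uniformly small on a large bounded part of $E$. Lemma 4 then restores exact interpolation. Each round makes one more component of the gradient almost independent of the remote coordinates, and keeps what the earlier rounds achieved. □

**Remark 6.** If $E$ is compact in norm, then (a) reduces to $W^{\alpha,M}\ge0$. So, in a separable space, every member of $\mathcal K(H;\alpha,M)$ agrees to first order, on any given compact set, with a member of $\mathcal K_w(H;\alpha,M)$.

**Remark 7.** The semicontinuity in (a) does not follow from the other conditions. Let $(e_n)_{n\ge0}$ be orthonormal and consider the weakly compact set
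$$E=\{0,e_0\}\cup\{e_n,\ e_0+e_n: n\ge1\}.$$
Put $G(x)=x$ and $f(x)=\frac12\|x\|^2$, except that $f(e_0+e_n)=\frac98$. Then $G$ is weakly continuous and $W^{1/2,3/2}\ge0$. An extension $F$ with weakly continuous gradient would give
$$\tfrac58=F(e_0+e_n)-F(e_n)=\int_0^1\langle\nabla F(e_n+se_0),e_0\rangle\,ds\longrightarrow F(e_0)-F(0)=\tfrac12 .$$
So there is no such extension, whatever the constants.

**Remark 8.** For unbounded $E$, (a) does not imply (c). Let the vectors $e_0$, $e_n$, $e_n'$ $(n\ge1)$ be orthonormal, and let $E=\{0\}\cup\{e_n\pm ne'_n:n\ge1\}$. Put
$$f(0)=0,\quad G(0)=0,\qquad f(e_n\pm ne_n')=\tfrac12,\quad G(e_n\pm ne_n')=e_n+e_0 .$$
The defect $W^{0,2}$ takes only the values $0$ and $\frac12$. Bounded subsets of $E$ are finite, so (a) holds.

A convex extension $F$ has the same tangent affine function at the two points $e_n\pm ne_n'$. It therefore has that tangent at their midpoint $e_n$. Thus $\nabla F(e_n)=e_n+e_0\rightharpoonup e_0\ne\nabla F(0)$.

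## 4. Extension of kernels

On an open convex set, the obstruction of Remark 7 disappears. To keep track of constants, we use the following notion, which does not involve weak continuity.

**Definition 9.** *A pair $\alpha'<M'$ is* admissible *for $(\alpha,M)$ if, for every open convex subset $\Omega$ of every Hilbert space $X$, each member of $\mathcal K(\Omega;\alpha,M)$ extends to a member of $\mathcal K(X;\alpha',M')$.*

By Lemmas 3 and 4, this means that $W^{\alpha',M'}\ge0$ for all these functions.

**Remark 10.** The pair $(\alpha,M)$ itself is not admissible [8]. On the other hand, the pair
$$\alpha'<\alpha,\qquad M'=\alpha'+\frac{(M-\alpha')^2}{\alpha-\alpha'} \tag{2}$$
is admissible. Indeed, if $h\in\mathcal K(\Omega;\alpha,M)$, then $k=h-\frac{\alpha'}2\|\cdot\|^2$ satisfies
$$D_k(x,y)\ge\frac{\alpha-\alpha'}2\|x-y\|^2\ge\frac{\|\nabla k(x)-\nabla k(y)\|^2}{2(M'-\alpha')} .$$
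We make no attempt to optimize (2), since the results below hold for every admissible pair.

**Proposition 11.** *Let $H$ be separable, let $h\in\mathcal K_w(S;\alpha,M)$, and let $(\alpha',M')$ be admissible for $(\alpha,M)$. Then the defect $W^{\alpha',M'}$ of $(h,\nabla h)$ is nonnegative and weakly lower semicontinuous on $\overline S\times\overline S$.*

*Proof.* We write $W_h$ for this defect, and similarly for other functions. Nonnegativity follows from admissibility and continuity.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $\mathbf H$ be the ultrapower of $H$, which is a Hilbert space [9]. Identify $H$ with the constant sequences. The orthogonal projection $\pi:\mathbf H\to H$ sends a bounded sequence to its weak limit along $\mathcal U$.

Let $\Omega\subset\mathbf H$ consist of the classes $\mathbf x=(x_n)$ for which there is $\delta>0$ with $B(x_n,\delta)\subset S$ for $\mathcal U$-almost all $n$. This set is open and convex. Moreover $\pi\Omega\subset S$, because $\{x:B(x,\delta)\subset\overline S\}$ is a closed convex subset of $S$.

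The function $\mathbf h(\mathbf x)=\lim_{\mathcal U}h(x_n)$ belongs to $\mathcal K(\Omega;\alpha,M)$, and its gradient is $(\nabla h(x_n))$. Since bounded subsets of $H$ are weakly metrizable, the weak continuity of $\nabla h$ gives
$$\pi\nabla\mathbf h(\mathbf x)=\nabla h(\pi\mathbf x).$$
So the gradient of $\mathbf h-h\circ\pi$ is orthogonal to $H$. This function is therefore constant on each convex fibre $\Omega\cap(\mathbf x+H)$, and we can write
$$\mathbf h(\mathbf x)=h(\pi\mathbf x)+k(\mathbf x-\pi\mathbf x),$$
with $k$ defined on the open convex set $\Omega'=(I-\pi)\Omega\subset H^\perp$.

Near any point of $\Omega'$ we have $k(u)=\mathbf h(z+u)-h(z)$ for a fixed $z\in S$. Hence $k\in\mathcal K(\Omega';\alpha,M)$, and admissibility gives $W_k\ge0$. The defect is additive over orthogonal sums, so
$$\lim_{\mathcal U}W_h(x_n,y_n)=W_h(\pi\mathbf x,\pi\mathbf y)+W_k(\mathbf x-\pi\mathbf x,\mathbf y-\pi\mathbf y)\ge W_h(\pi\mathbf x,\pi\mathbf y),\qquad\forall\,\mathbf x,\mathbf y\in\Omega .$$

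Now let $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $\overline S$, and fix $z\in S$. Apply this inequality to $(1-t)x_n+tz$ and $(1-t)y_n+tz$, which define points of $\Omega$, and let $t\to0$. As $W_h$ is uniformly continuous on bounded sets, we get $\lim_{\mathcal U}W_h(x_n,y_n)\ge W_h(x,y)$. Since $\mathcal U$ is arbitrary, the proof is complete. □

**Theorem 12.** *Let $h\in\mathcal K_w(S;\alpha,M)$, and let $(\alpha',M')$ be admissible for $(\alpha,M)$.*

(i) *If $H$ is separable, then $h$ extends to a member of $\mathcal K_w(H;\alpha'-\varepsilon,M'+\varepsilon)$ for every $\varepsilon>0$.*

(ii) *If $S$ is bounded and $H$ is arbitrary, then $h$ extends to a member of $\mathcal K_w(H;\alpha',M')$.*

*In particular, if $\alpha>0$, then in both cases $h$ is the restriction of a kernel in $\mathcal K_w(H;\alpha/2,2M^2/\alpha)$.*

*Proof.* Suppose that $H$ is separable. By Propositions 1 and 11, Theorem 5 applies to the weakly closed set $E=\overline S$. This gives (i), and also (ii) in the separable case.

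When $S$ is bounded and $H$ is not separable, $h$ splits into an orthogonal sum of functions on separable spaces, which can be extended one at a time. The details are in the appendix.

For the last assertion, (2) gives $M'=2M^2/\alpha-2M+\alpha<2M^2/\alpha$ when $\alpha'=\alpha/2$. It suffices to take $\alpha'$ slightly larger and $\varepsilon$ small. □

Thus the pairs of constants that work for all ordinary extensions also work with weak continuity, up to an arbitrarily small loss when $S$ is unbounded. The next theorem shows that separability cannot be dropped in (i).

**Theorem 13.** *Let $H$ be nonseparable and $0<\tau<1$. There are an open convex set $S\subset H$ and a kernel $h\in\mathcal K_w(S;1-\tau,1+\tau)$ that is not the restriction of any Gateaux differentiable function on $H$ with weakly continuous gradient.*

*Proof.* Label an orthonormal basis of $H$ as $e$ and $e_{\gamma,n}$, where $n\ge0$ and $\gamma$ runs through an uncountable set. Let $t$ and $x_{\gamma,n}$ be the coordinates of $x$, and let $H_\gamma$ be the closed span of $(e_{\gamma,n})_{n\ge0}$. Define
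$$S=\Big\{x:\ \|x-te\|<3,\ \ \sup_{\gamma,\,n\ge1}\Big(x_{\gamma,n}-\frac tn\Big)<1\Big\},$$
$$h=\frac12\|\cdot\|^2+\frac\tau{15}\,g,\qquad g(x)=\sum_\gamma\sum_{n\ge1}x_{\gamma,0}\,(x_{\gamma,n}-1)_+^2 .$$
The set $S$ is open and convex, and it contains $0$.

$\boxed1$ *The function $h$ is a kernel.*

Put $v_\gamma=((x_{\gamma,n}-1)_+)_{n\ge1}$. The component of $\nabla g$ in $H_\gamma$ is $(\|v_\gamma\|^2,\,2x_{\gamma,0}v_\gamma)$, and its component along $e$ is zero. On $S$ we have $|x_{\gamma,0}|\le3$ and $\|v_\gamma\|\le3$. So an increment of the component in $H_\gamma$ is bounded by $12\|\Delta v_\gamma\|+6|\Delta x_{\gamma,0}|$, and $\nabla g$ is $15$-Lipschitz.

On $S$ we also have $(x_{\gamma,n}-1)_+\le|t|/n$. Hence the series defining $\|v_\gamma\|^2$ converges uniformly on bounded subsets of $S$, and every coordinate of $\nabla g$ is weakly continuous. Being bounded on bounded sets, $\nabla g$ is weakly continuous.

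$\boxed2$ *There is no extension.*

Suppose that $F$ extends $h$ and has a weakly continuous gradient. Put $\psi=\langle\nabla F,e\rangle$. For each integer $k\ge1$, only finitely many $\gamma$ admit $|s|\le k$ and $u\in H_\gamma$ with
$$\|u\|\le k,\qquad|\psi(se+u)-\psi(se)|>1/k .$$
Otherwise, the vectors $u$ attached to distinct indices would form a weakly null sequence. After extracting a convergent subsequence of the numbers $s$, this would contradict the weak continuity of $\psi$.

So there is an index $\gamma$ such that $\psi(se+u)=\psi(se)$ for all $s\in\mathbb R$ and $u\in H_\gamma$. Integrating in $s$, we obtain
$$F(u)=F(se+u)-F(se)+F(0),\qquad\forall\,s\in\mathbb R,\ u\in H_\gamma .$$
Take $u=ae_{\gamma,0}+2e_{\gamma,n}$ with $|a|<1$ and $n\ge1$, and take $s=2n$. The three points on the right lie in $S$, so
$$F(ae_{\gamma,0}+2e_{\gamma,n})=\frac{a^2+4}2+\frac\tau{15}\,a .$$
Therefore $\langle\nabla F(2e_{\gamma,n}),e_{\gamma,0}\rangle=\tau/15$ for all $n\ge1$. But $2e_{\gamma,n}\rightharpoonup0$ and $\nabla F(0)=0$, a contradiction. □

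We now return to the algorithm.

**Corollary 14.** *Let $h$ be a kernel on $S$. If $H$ is separable or $S$ is bounded, there is a kernel $\tilde h$ on $H$ such that*
$$J^{\tilde h,T}_\lambda x=J^{h,T}_\lambda x,\qquad\forall\,x\in S,$$
*for all $\lambda>0$ and all maximal monotone operators $T$ with $D(T)\subset S$. For the kernel of Theorem 13, no kernel on $H$ has this property, even for a single $\lambda$.*

*Proof.* Let $\tilde h$ be given by Theorem 12. The operator $\nabla\tilde h+\lambda T$ is maximal monotone and strongly monotone. So the inclusion $\nabla\tilde h(x)\in\nabla\tilde h(y)+\lambda Ty$ has a unique solution $y$. This solution lies in $D(T)\subset S$, where the two gradients agree.

Conversely, suppose that the resolvents of two kernels $h$ and $\tilde h$ agree for some $\lambda$. Given $x,y\in S$, let $N$ be the normal cone operator of a closed ball contained in $S$, with centre $y$ and positive radius. Put
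$$T=N+\lambda^{-1}\big(\nabla h(x)-\nabla h(y)\big).$$
Then $J^{h,T}_\lambda x=y$, and $Ty$ is a single point. Hence $\nabla\tilde h(x)-\nabla\tilde h(y)=\nabla h(x)-\nabla h(y)$. So $\tilde h-h$ is affine on $S$, which Theorem 13 excludes. □

**Remark 15.** The Convention of [4] assumes $D(T)\subset S$ and one of three alternatives: $S=H$; a condition that includes $R(\nabla h)=H$; or $D(T^n)\subset S$. The second forces $S=H$. Indeed, $\nabla h$ is strongly monotone on $\overline S$, so its value at a boundary point is not attained in $S$.

Consequently, when $H$ is separable or $S$ is bounded, every sequence generated in the framework of [4] is also generated by a kernel on $H$, with the same operators, steps and errors. For this new kernel, with its own constants, the Convention imposes no restriction on the domains $D(T^n)$. This matters for exterior penalties [4, Remark 26], whose subdifferentials have full domain.

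## A. Appendix

**End of the proof of Theorem 5.** Assume (a), with $(\alpha,M)=(-L,L)$. Lemma 4, with zero tolerances, gives an $L$-smooth extension. This is enough in finite dimension, so we suppose that $H$ is infinite-dimensional.

Fix an orthonormal basis. Let $P_n$ be the projection onto the span of its first $n$ vectors, and let $Q_n=I-P_n$. Let $B_R$ be the closed ball of radius $R$ about $0$, and let $E_R=E\cap B_R$. Fix $x_0\in E$; we always take $R\ge\|x_0\|$. The set $E_R$ is weakly sequentially compact, and $f$ and $G$ are bounded on it.

For $x\in E$ and $m<n$, put
$$\operatorname{err}_\Phi(x)=|\Phi(x)-f(x)|+\|\nabla\Phi(x)-G(x)\|,$$
$$\omega_{m,n}(x)=\|(P_n-P_m)x\|+\|(P_n-P_m)G(x)\| .$$

We use (a) in the following form. If $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $E$, then
$$\liminf_n W_L\big(j(x_n)-j(x),\,j(y_n)-j(y)\big)\ge0 . \tag{3}$$
Indeed, (1) is the sum of a linear form in $(a,a')$ and a quadratic form in the other variables. Since $G$ is weakly continuous, the cross terms tend to zero. So the quantity in (3) equals $W^{-L,L}(x_n,y_n)-W^{-L,L}(x,y)+o(1)$.

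$\boxed1$ *Let $F$ be a $K$-smooth extension, with $K\ge L$, and fix $R$. There is a constant $C$ with the following property. For all $m\ge1$ and $0<\eta\le1$, there are $n>m$ and an $L$-smooth function $\varphi$ on $Q_nH$ such that $\Phi=F\circ P_m+\varphi\circ Q_n$ satisfies*
$$\operatorname{err}_\Phi(x)\le C\big(\omega_{m,n}(x)+\eta\big)^{1/2},\qquad\forall\,x\in E_R . \tag{4}$$

For $x\in E_R$, consider the triple
$$t_n(x)=\big(Q_nx,\ f(x)-F(P_mx),\ Q_nG(x)\big).$$
These triples, and the differences $j(x)-j(x')$ with $x,x'\in E_R$, lie in a bounded set independent of $m$ and $n$. We measure triples by the sum of the norms of their components. Let $\Lambda$ be a Lipschitz constant of $W_L$, in each argument, on that bounded set. Let $\ell$ be a Lipschitz constant of $F$ on $B_R$, and put $C_1=\Lambda(2+\ell)$.

We claim that, for $n$ large and all $x,y\in E_R$,
$$W_L(t_n(x),t_n(y))\ge-C_1\omega_{m,n}(x)-C_1\omega_{m,n}(y)-\eta, \tag{5}$$
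$$\big\|P_m\big(\nabla F(P_mx)-G(x)\big)\big\|\le K\omega_{m,n}(x)+\eta . \tag{6}$$

Suppose not. Then one of these inequalities fails, for infinitely many $n$, at points $x_n,y_n\in E_R$. Along a subsequence, $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$, with $x,y\in E_R$.

We have $P_mx_n\to P_mx$ in norm and $(P_n-P_m)x_n\rightharpoonup Q_mx$. By weak lower semicontinuity of the norm,
$$\|P_mx_n-x\|\le\|(P_n-P_m)x_n\|+o(1),\qquad\|P_nx_n-x\|\le2\|(P_n-P_m)x_n\|+o(1). \tag{7}$$
The same estimates hold for $G(x_n)\rightharpoonup G(x)$. Since $f(x)=F(x)$,
$$j(x_n)-j(x)-t_n(x_n)=\big(P_nx_n-x,\ F(P_mx_n)-F(x),\ P_nG(x_n)-G(x)\big).$$
By (7), this triple has norm at most $(2+\ell)\,\omega_{m,n}(x_n)+o(1)$. The same is true for $y_n$. Together with (3), this proves (5) at $(x_n,y_n)$ for large $n$.

Since $G(x)=\nabla F(x)$, the left side of (6) at $x_n$ is at most
$$K\|P_mx_n-x\|+\|P_m(G(x)-G(x_n))\|\le K\omega_{m,n}(x_n)+o(1).$$
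So (6) also holds at $x_n$ for large $n$. This contradiction proves the claim.

Fix such an $n$. By (5), Lemma 4 applies in the Hilbert space $Q_nH$ to the triples $t_n(x)$, with tolerances $\eta_x=C_1\omega_{m,n}(x)+\eta$. Let $\varphi$ be the resulting function. Then $|\Phi(x)-f(x)|\le\eta_x$, and
$$\nabla\Phi(x)-G(x)=P_m\big(\nabla F(P_mx)-G(x)\big)-(P_n-P_m)G(x)+\big(\nabla\varphi(Q_nx)-Q_nG(x)\big).$$
The three terms have norms at most $K\omega_{m,n}(x)+\eta$, $\omega_{m,n}(x)$ and $(8L\eta_x)^{1/2}$ respectively. Since $\omega_{m,n}$ is bounded on $E_R$ independently of $m$ and $n$, we obtain (4).

Note that $\Phi$ is $K$-smooth, because $P_m$ and $Q_n$ have orthogonal ranges.

$\boxed2$ *Let $F$, $K$ and $R$ be as above, and let $k\ge1$ and $\delta>0$. There are integers $k=m_0<m_1<\dots<m_N$ and a $K$-smooth function $\Psi$ such that $\operatorname{err}_\Psi\le\delta$ on $E_R$ and*
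$$P_k\nabla\Psi(x)=\frac1N\sum_{s=0}^{N-1}P_k\nabla F(P_{m_s}x),\qquad\forall\,x\in H . \tag{8}$$

Apply $\boxed1$ successively with $m=m_0,\dots,m_{N-1}$, always with the same $F$ and $\eta$. At stage $s$, call the resulting integer $m_{s+1}$ and the resulting function $\Phi_s$. Let $\Psi$ be the mean of the $\Phi_s$. It is $K$-smooth and satisfies (8).

The gaps are orthogonal, so on $E_R$
$$\sum_s\omega_{m_s,m_{s+1}}(x)^2\le2\|x\|^2+2\|G(x)\|^2\le C_2^2,$$
where $C_2$ depends only on $R$ and the jet. By (4) and the Cauchy–Schwarz inequality,
$$\operatorname{err}_\Psi\le C\big(C_2N^{-1/2}+\eta\big)^{1/2}\quad\text{on }E_R .$$
It suffices to choose $N$ large and $\eta$ small at the start.

$\boxed3$ *Let $F$ be a $K$-smooth extension and let $r,\theta>0$. Let $K'>K$, or let $K'=K$ if $E$ is bounded. There are $R$ and $\delta>0$ with the following property. For each $K$-smooth $\Psi$ with $\operatorname{err}_\Psi\le\delta$ on $E_R$, there is a $K'$-smooth extension $\tilde F$ such that $\|\nabla\tilde F-\nabla\Psi\|\le\theta$ on $B_r$.*

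We apply Lemma 4, with constant $K'$, to two families of triples:

- the triples $j(y)=j_F(y)$, for $y\in E$, with tolerance $0$;
- the triples $j_\Psi(z)$, for $z\in B_r$, with tolerance $\eta=\theta^2/(8K')$.

Its conclusion is exactly what we need. Its hypothesis holds within each family by Lemma 3. It remains to check the mixed pairs, in either order.

We shall take $\delta\le1$. The function $\Psi-F$ is $2K$-smooth and $\operatorname{err}_\Psi(x_0)\le1$. Hence
$$|\Psi-F|+\|\nabla\Psi-\nabla F\|\le c\quad\text{on }B_r,$$
where $c$ depends only on $K$, $r$ and $x_0$. By Lemma 3 (ii), and Lemma 3 (iii) applied to $F$, the value of $W_{K'}$ on a mixed pair is at least
$$\frac{K'-K}4\|y-z\|^2-c\,(1+\|y-z\|)-\frac{c^2}{4K}.$$
If $K'>K$, choose $R$ so that this is nonnegative whenever $\|y\|>R$ and $z\in B_r$. If $E$ is bounded, choose instead $R$ so that $E=E_R$.

For $y\in E_R$, Lemma 3 (ii), and Lemma 3 (iii) applied to $\Psi$, give the lower bound
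$$-\delta(1+R+r)-\frac{\delta^2}{4K}.$$
This is at least $-\eta$ when $\delta$ is small.

$\boxed4$ *Induction.*

If $E$ is bounded, put $L_k=L$ for all $k$. Otherwise, choose $L=L_0<L_1<\dots<L+\varepsilon$. Once an integer $n_i$ has been chosen, define
$$\operatorname{osc}_i(F)=\sup\big\{\|P_i(\nabla F(x)-\nabla F(x'))\|:\ x,x'\in B_i,\ P_{n_i}x=P_{n_i}x'\big\}.$$
We construct integers $n_k$ and $L_k$-smooth extensions $F_k$ such that
$$\operatorname{osc}_i(F_k)<1/i,\qquad1\le i\le k . \tag{9}$$

Let $F_0$ be any $L$-smooth extension. Given $F_{k-1}$, choose $\theta>0$ such that $2\theta<1/k$ and
$$\operatorname{osc}_i(F_{k-1})+2\theta<1/i,\qquad\forall\,i<k .$$
Take $R$ and $\delta$ from $\boxed3$, with $F=F_{k-1}$, $K=L_{k-1}$, $K'=L_k$ and $r=k$. Then take $\Psi$ from $\boxed2$, and put $n_k=m_N$.

By (8), $P_k\nabla\Psi(x)$ depends only on $P_{n_k}x$. So $\operatorname{osc}_k(\Psi)=0$.

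Let $i<k$. If $(x,x')$ is one of the pairs in the definition of $\operatorname{osc}_i$, then so is $(P_mx,P_mx')$ for every $m$. Hence (8) gives $\operatorname{osc}_i(\Psi)\le\operatorname{osc}_i(F_{k-1})$.

The extension $F_k=\tilde F$ supplied by $\boxed3$ therefore satisfies (9).

$\boxed5$ *Passage to the limit.*

Let $L_*=\sup_kL_k$. The functions $F_k$ are $L_*$-smooth and have the same value and gradient at $x_0$. By separability and a diagonal argument, there is a subsequence along which, for every $x\in H$, $F_k(x)$ converges and $\nabla F_k(x)$ converges weakly.

The Taylor inequalities pass to the limit. So the pointwise limit $F$ is an $L_*$-smooth extension, and $\nabla F$ is the weak limit of the gradients. By (9), $\operatorname{osc}_i(F)\le1/i$ for all $i$.

Let $x_\nu\rightharpoonup x$, and let $i$ be so large that all these points lie in $B_i$. Comparing each point with its projection under $P_{n_i}$, we get
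$$\big\|P_i\big(\nabla F(x_\nu)-\nabla F(x)\big)\big\|\le\frac2i+L_*\|P_{n_i}(x_\nu-x)\| .$$
The last term tends to zero as $\nu\to\infty$. Since $i$ is arbitrarily large and $(\nabla F(x_\nu))$ is bounded, $\nabla F(x_\nu)\rightharpoonup\nabla F(x)$.

This proves (b), and it proves (c) when $E$ is bounded. □

**End of the proof of Theorem 12.** Let $S$ be bounded and $H$ arbitrary. After a translation and the subtraction of an affine function, we may assume that $0\in S$, $h(0)=0$ and $\nabla h(0)=0$. Fix an orthonormal basis $(e_i)$ and write $\partial_ih=\langle\nabla h,e_i\rangle$.

Join two distinct indices $i$ and $k$ by an edge if $\partial_ih$ is nonconstant on some segment of $S$ parallel to $e_k$. This relation is symmetric. Indeed, the absence of an edge is equivalent to
$$h(x+se_i+te_k)-h(x+se_i)-h(x+te_k)+h(x)=0$$
for all rectangles of this form contained in $S$.

Each index $i$ has at most countably many neighbours. Otherwise, there would be $\delta>0$, distinct indices $k_n$ and points $x_n,\ x_n+t_ne_{k_n}\in S$ with
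$$|\partial_ih(x_n+t_ne_{k_n})-\partial_ih(x_n)|\ge\delta .$$
As $S$ is bounded, both sequences would have the same weak limit in $\overline S$ along a subsequence. This contradicts Proposition 1.

The connected components of the graph are therefore countable. They give an orthogonal decomposition $H=\bigoplus_\gamma H_\gamma$ into separable spaces, with projections $\Pi_\gamma$.

The map $\Pi_\gamma\nabla h$ is locally constant along every basis vector outside $H_\gamma$. By continuity, it is locally constant along $H_\gamma^\perp$. Since the fibres of $\Pi_\gamma$ in $S$ are convex,
$$\Pi_\gamma\nabla h(x)=G_\gamma(\Pi_\gamma x),\qquad\forall\,x\in S, \tag{10}$$
for some map $G_\gamma$ on the bounded open convex set $S_\gamma=\Pi_\gamma S\subset H_\gamma$.

Locally, $G_\gamma$ is the gradient of $u\mapsto h(z+u)$ for a fixed $z\in H_\gamma^\perp$. Since $S_\gamma$ is convex, $G_\gamma=\nabla h_\gamma$ for some $h_\gamma\in\mathcal K(S_\gamma;\alpha,M)$ with $h_\gamma(0)=0$. Integrating (10) along $[0,x]$ gives
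$$h(x)=\sum_\gamma h_\gamma(\Pi_\gamma x),\qquad\forall\,x\in S .$$

Each $G_\gamma$ is weakly continuous. To see this, let $u_n\rightharpoonup u$ in $S_\gamma$, and choose $x_n\in S$ with $\Pi_\gamma x_n=u_n$. As $S$ is bounded, every subsequence of $(x_n)$ has a further subsequence converging weakly to some $x\in\overline S$ with $\Pi_\gamma x=u$. By continuity, (10) still holds at $x$. Proposition 1 then gives $G_\gamma(u_n)\rightharpoonup G_\gamma(u)$ along that subsequence, and hence along the whole sequence.

By the separable case, each $h_\gamma$ extends to some $\tilde h_\gamma\in\mathcal K_w(H_\gamma;\alpha',M')$. These functions and their gradients vanish at $0$. So
$$\tilde h=\sum_\gamma\tilde h_\gamma\circ\Pi_\gamma$$
is well defined, belongs to $\mathcal K(H;\alpha',M')$ and extends $h$. Its gradient is bounded on bounded sets and has weakly continuous components, so it is weakly continuous. □
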